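# Sharp Efficiency Bounds for the Distance Strategy in Multivariate Regression Discontinuity Designs over Taylor Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate regression discontinuity design is often analyzed by replacing the running variables with the signed distance to a boundary point. We determine how much information this discards when the boundary is locally flat and the mean functions have a Taylor remainder of order $k$ with a known bound. The criterion is the sample size needed to detect a small effect with given size and power, and all tests are allowed.

With two running variables and $k=2$, the efficiency of the distance strategy is at most 37.8%, for every fixed norm and every design density that is continuous and positive at the point. The Euclidean norm attains the bound under a locally uniform design. On the full data, a local-linear estimator with an explicit nonnegative kernel is fully efficient, and the product triangular kernel reaches 79.7%.

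With $d$ running variables, the bound decays exponentially in $d$ for each $k\ge2$, and we find the exact base. For fixed $d$ it is of order $k^{-(d-1)}$. Under a locally uniform design, a bandwidth-dependent parabolic running variable avoids the decay in $k$.

## 1 Introduction

Many programs assign treatment using several scores, such as a test score and a poverty index. Treatment then changes along a boundary, and a regression discontinuity (RD) design identifies an effect at each point of that boundary.

There are two common ways to estimate this effect. The *distance* strategy keeps each unit's outcome, treatment status and distance to the point, and applies a univariate RD method (Keele and Titiunik, 2015). The *location* strategy fits a local polynomial in all the scores. Sawada, Ishihara, Kurisu and Matsuda (2024), henceforth SIKM, argue for the second. They show that standard selectors, including that of Calonico, Cattaneo and Titiunik (2014), give the distance strategy a bandwidth of order $n^{-4/25}$ in two dimensions, where $n^{-1/6}$ is optimal. They propose a local-linear estimator with a product triangular kernel and dimension-specific bandwidths, and they leave the optimal kernel as an open problem.

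A poor bandwidth can be replaced, however. At a flat boundary, a correctly tuned distance estimator converges at the same rate as a location estimator. The argument of SIKM therefore leaves two questions. Can some better use of the distance close the gap? And how much can their own estimator be improved?

We answer both at a locally flat boundary, for mean functions whose Taylor remainder of order $k$ has a known bound. Efficiency is the limiting ratio of the sample sizes needed to detect the same small effect with the same size and power.

1. **The loss from using a distance cannot be repaired.** For $d=2$ running variables and $k=2$, every test based on the distance in a fixed norm needs at least 2.64 times as many observations as the best test based on locations. The bound, an efficiency of 37.8%, is attained under a locally uniform design.

2. **The SIKM estimator can be improved by about 20% in sample size, and no further.** For $d=k=2$, the product triangular kernel with the best pair of bandwidths has efficiency 79.7%. Full efficiency is attained by local-linear regression with
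$$K^*(x,y)=\Big(1-\frac{x^2+y^2}{|1-2b^*x|}\Big)_+,\qquad b^*\approx1.06,\tag{1.1}$$
where $x>0$ is the coordinate normal to the boundary. This settles the kernel question in the worst-case sense for this class.

3. **The loss grows with dimension and with smoothness.** For fixed $k$, the efficiency bound is $\varrho_k^{\,d+o(d)}$, with an explicit base $\varrho_k$ and $\varrho_2=\sqrt2-1$. For fixed $d$, it is of order $k^{-(d-1)}$.

4. **A different scalar does better.** Under a locally uniform design, the running variable $|x|+2|y|^2/(3h)$, where $h$ is the bandwidth, has efficiency above 65% when $d=k=2$. For fixed $d$, its efficiency is bounded away from zero uniformly in $k$.

We also give mean squared error (MSE) bounds, which match the asymptotic MSE of our estimators up to a factor $4/5$. Finally, we show that a loss persists when the Hessian is bounded everywhere. In that case, for $d=2$, any test based on the Euclidean distance needs at least 1.84 times as many observations as a test based on the SIKM estimator.

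The closest study is Cattaneo, Titiunik and Yu (2026a). They prove that distance estimators are limited to the uniform rate $n^{-1/4}$, up to logarithms, over irregular boundaries, and that the usual rate returns for smooth boundaries. Cattaneo, Titiunik and Yu (2026b) develop the location theory. Our bounds concern the regular case, where the two strategies have the same rate. We know of no earlier calculation of their exact relative efficiency there.

Our tools come from minimax linear estimation. The soft-threshold form of the optimal weights is due to Sacks and Ylvisaker (1978). Hardest one-dimensional subproblems and rescaling are developed by Donoho (1994) and Donoho and Low (1992). Armstrong and Kolesár (2018, 2020) use them to obtain exact results for one-sided inference and kernel comparisons in univariate RD designs. Kernel optimality is studied by Cheng, Fan and Marron (1997) at a univariate endpoint and by Fan et al. (1997) at a multivariate interior point. Imbens and Wager (2019) compute multivariate minimax weights numerically, and Sidorenko and Riedel (1993) characterize the univariate linear estimators that are local-polynomial fits. What we add is the solution of the distance-only problem, its comparison with the location problem, and the laws in $d$ and $k$.

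Section 2 gives the general results, Section 3 evaluates them for two running variables, and Section 4 concludes. Longer proofs are in the appendices.

## 2 Methods

### 2.1 Set up and efficiency criterion

Let $(Y_i,D_i,R_i)$, $i=1,\dots,n$, be i.i.d., with $R_i\in\mathbb R^d$, $d\ge2$, and $D_i=1\{R_i\in\mathcal T\}$. The boundary point of interest is the origin. We write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, let $|\cdot|$ be the Euclidean norm, and put $\mathbb H=\{x>0\}$.

**Assumption 2.1.** The treatment region $\mathcal T$ coincides with $\mathbb H$ near the origin. The density $f$ of $R$ is continuous at the origin, and $f(0)>0$.

Both $\mathcal T$ and $f$ are fixed and may be known. We call the design *locally uniform* if $f$ is constant near the origin.

Fix an integer $k\ge1$ and constants $M,L,\sigma>0$ and $L_4\ge3\sigma^4$.

**Assumption 2.2.** The outcome is $Y=Dm_+(R)+(1-D)m_-(R)+\varepsilon$, where

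- (a) on its own region, each mean satisfies $|m_\pm(r)-Q_\pm(r)|\le M|r|^k$ for a polynomial $Q_\pm$ of degree less than $k$ with coefficients bounded by $L$;
- (b) $E[\varepsilon\mid R]=0$, $E[\varepsilon^2\mid R]\le\sigma^2$ and $E[\varepsilon^4\mid R]\le L_4$.

Let $\mathcal P$ be the set of these models. The target is $\theta=Q_+(0)-Q_-(0)$. Local-linear estimation corresponds to $k=2$. Different smoothness bounds for different scores are covered by rescaling the axes.

Fix a size $\alpha$ and a power $\beta$ with $0<\alpha<1/2<\beta<1$. The *minimum detectable effect* is the infimum of those $\delta>0$ for which some test rejects with probability at most $\alpha$ whenever $\theta\le0$, and at least $\beta$ whenever $\theta\ge\delta$, throughout $\mathcal P$.

Our results are expressed through one number $N>0$, which measures information per observation. Put $\lambda=d/(2k+d)$ and $\zeta=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$, and define
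$$h_n(s,N)=\Big(\frac{s^2\sigma^2}{2nNf(0)M^2}\Big)^{1/(2k+d)},$$
$$\delta_n(N)=4M\,h_n(\zeta/2,N)^k,\qquad \mathcal M_n(N)=4\lambda M^2\,h_n\big(\sqrt{2k/d},N\big)^{2k}.$$
These depend on $(n,N)$ only through $nN$. A ratio of two values of $N$ is therefore a ratio of equivalent sample sizes.

### 2.2 Limits of the distance strategy

The researcher observes $(Y_i,D_i,\psi(R_i/h))$, where $\psi$ is one of the following.

- *Location:* $\psi(z)=z$.
- *A distance:* $\psi:\mathbb R^d\to[0,\infty)$ is continuous, positive away from the origin, and satisfies $\psi(az)=|a|\psi(z)$. Every norm qualifies.
- *The parabolic variable:* $\psi(x,y)=|x|+\frac23|y|^2$.

The scale $h$ affects the information in the data only in the third case.

Let $\nu$ be the image under $\psi$ of Lebesgue measure on $\mathbb H$. For a function $g$ on $\mathbb H$, let $\bar g$ be its average over the level sets of $\psi$, that is, the $\nu$-density of the image of $g(z)\,dz$. Let $\rho$ be this average for $g(z)=|z|^k$. For location data, $\bar g=g$ and $\rho(z)=|z|^k$.

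For a distance, homogeneity gives constants $v,\mu>0$ such that
$$\nu([0,t])=vt^d,\qquad \rho(t)=\mu t^k,$$
and a monomial of degree $j$ averages to a multiple of $t^j$.

For the parabolic variable, the dilations $(x,y)\mapsto(a^2x,ay)$ show that $\nu$ has density proportional to $t^{(d-1)/2}$. They also show that a monomial of degree $j$ in $x$ and $i$ in $y$ averages to a multiple of $t^{j+i/2}$. By symmetry, the multiple is zero when $i$ is odd.

In both scalar cases, $x^j$ averages to a positive multiple of $t^j$. Hence, in all three cases, $Q\mapsto\bar Q$ maps the polynomials of degree less than $k$ onto the polynomials of degree less than $k$ in the observed variable, and $\bar Q(0)=Q(0)$. Also $\rho(t)\ge c|t|^k$ for some $c>0$. Define
$$N(\psi)=\min\Big\{\int(|q|-\rho)_+^2\,d\nu:\ \deg q<k,\ q(0)=1\Big\}.\tag{2.1}$$
Proposition 2.2 shows that the minimum exists and is positive. We write $N_{\rm loc}$, $N_{\rm dist}$ and $N_{\rm par}$ for location, the Euclidean distance and the parabolic variable.

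**Theorem 2.1 (Lower bounds).** Let Assumptions 2.1 and 2.2 hold, and let $\psi$ be location or a fixed distance. For procedures based on $(Y_i,D_i,\psi(R_i))_{i\le n}$:

- (a) the minimum detectable effect is at least $(1+o(1))\,\delta_n(N(\psi))$;
- (b) every estimator has maximum MSE over $\mathcal P$ at least $(4/5+o(1))\,\mathcal M_n(N(\psi))$.

Both bounds hold even if the errors are known to be $\mathcal N(0,\sigma^2)$.

The proof is in Appendix A.1. The next result shows that changing the norm cannot help.

**Proposition 2.1.** Every distance satisfies $N(\psi)\le N_{\rm dist}$, with equality only for multiples of the Euclidean norm.

*Proof.* Multiplying $\psi$ by a constant leaves $N(\psi)$ unchanged. We may therefore assume that $v$ is the volume of the unit half-ball. Substituting $t'=\mu^{1/k}t$ in (2.1) gives $N(\psi)=\mu^{-d/k}N_{\rm dist}$. Moreover,
$$\int_{\mathbb H\cap\{\psi\le1\}}|z|^k\,dz=\frac{\mu vd}{d+k}.$$
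Among subsets of $\mathbb H$ of volume $v$, the half-ball is the unique minimizer of the left side, up to null sets, and it has $\mu=1$. Thus $\mu\ge1$, with equality only if $\psi=|\cdot|$. ∎

### 2.3 An optimal estimator

Let $K\ge0$ be a bounded, compactly supported function of the observed variable, with $\int K\,d\nu>0$. Put $Z_i=\psi(R_i/h)$ for treated units and $Z_i=\psi(-R_i/h)$ for control units. On each side, regress $Y_i$ on the polynomials in $Z_i$ of degree less than $k$, with weights $K(Z_i)$. Let $\hat\theta$ be the difference of the intercepts, or zero if a fit is singular. For location data this is the SIKM estimator, with any fixed ratios between dimension-specific bandwidths absorbed into $K$.

The *equivalent kernel* $w$ is the unique product of $K$ and a polynomial of degree less than $k$ such that
$$\int wq\,d\nu=q(0)\quad\text{whenever }\deg q<k.\tag{2.2}$$
For any bounded, compactly supported $w$ satisfying (2.2), define
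$$B=\int|w|\rho\,d\nu,\qquad V=\int w^2\,d\nu,\qquad N[w]=\frac{\lambda^{d/k}(1-\lambda)^2}{VB^{d/k}}.\tag{2.3}$$
The quantity
$$\min_{a>0}\big\{a^kB+a^{-d/2}\sqrt{VN}\big\}\tag{2.4}$$
is strictly increasing in $N$ and equals one at $N=N[w]$. At that value of $N$, the minimizing $a$ makes the two summands equal to $\lambda$ and $1-\lambda$.

**Theorem 2.2 (Performance of a kernel).** Let Assumptions 2.1 and 2.2 hold. If $\psi$ is scalar, assume also that the design is locally uniform. With suitable deterministic bandwidths:

- (a) a test based on $\hat\theta$ has size at most $\alpha$, and power at least $\beta$ against $\theta\ge(1+o(1))\,\delta_n(N[w])$;
- (b) the asymptotic MSE of $\hat\theta$, meaning squared bias plus variance in the expansion (A.2), is at most $(1+o(1))\,\mathcal M_n(N[w])$ uniformly over $\mathcal P$.

The proof is in Appendix A.2. It remains to maximize $N[w]$.

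**Proposition 2.2 (Optimal kernel).** For each of the three running variables, (2.1) has a minimizer $q^*$, and $N(\psi)>0$. Put
$$K^*=(1-\rho/|q^*|)_+,\qquad g^*=K^*q^*=\operatorname{sgn}(q^*)(|q^*|-\rho)_+,$$
with $K^*=0$ where $q^*=0$.

- (a) The equivalent kernel of $K^*$ is $w^*=g^*/\int g^*\,d\nu$, and $N[w^*]\ge N(\psi)$.
- (b) For location or a distance, every bounded, compactly supported $w$ satisfying (2.2) has $N[w]\le N(\psi)$. Equality requires $w$ to be a multiple of a dilation of $g^*$.

*Proof.* Since $\rho(t)\ge c|t|^k$, the integrand in (2.1) has bounded support, locally uniformly in $q$. The objective is therefore finite, convex and continuously differentiable. Its square root is at least $\|q\|_{L^2(S,\nu)}-\|\rho\|_{L^2(S,\nu)}$ for any bounded set $S$, so it is coercive. It is positive because $q(0)=1$ and $\rho$ tends to zero at the origin.

Write $N=N(\psi)$. The first-order condition is $\int g^*q\,d\nu=0$ whenever $\deg q<k$ and $q(0)=0$. Hence
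$$A:=\int g^*\,d\nu=\int g^*q^*\,d\nu=N+\int|g^*|\rho\,d\nu>0,$$
and $w^*=K^*q^*/A$ satisfies (2.2). It has $B=1-N/A$ and $\sqrt{VN}=N/A$. Taking $a=1$ shows that (2.4) is at most one, which proves (a).

For (b), we have $|q^*(at)-g^*(at)|\le a^k\rho(t)$ and $\int g^*(at)^2\,d\nu(t)=a^{-d}N$. For every $a>0$, the Cauchy–Schwarz inequality gives
$$1=\int w(t)q^*(at)\,d\nu(t)\le a^kB+a^{-d/2}\sqrt{VN}.$$
Thus $N[w]\le N$. If equality holds, then Cauchy–Schwarz is an equality at the minimizing $a$, so $w$ is proportional to $g^*(a\,\cdot)$. ∎

The kernel $K^*$ is nonnegative, bounded and compactly supported. For location data it belongs, after normalization, to the class that SIKM consider. Combining the results gives the exact cost of using a distance.

**Corollary 2.1.** Let Assumptions 2.1 and 2.2 hold. The minimum detectable effect from location data is $(1+o(1))\,\delta_n(N_{\rm loc})$. Relative to location data, the efficiency of every fixed distance is at most
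$$\operatorname{eff}(d,k):=N_{\rm dist}/N_{\rm loc}.$$
The Euclidean distance attains this value under a locally uniform design.

The bound does not depend on $\alpha$, $\beta$, $M$, $L$, $\sigma$ or $f$.

### 2.4 Dependence on dimension and smoothness

**Theorem 2.3.** Let $d\ge2$.

- (a) We have $\operatorname{eff}(d,1)=1$, and $\operatorname{eff}(d,k)<1$ for every $k\ge2$.
- (b) For fixed $k$,
$$\lim_{d\to\infty}\operatorname{eff}(d,k)^{1/d}=\varrho_k:=\begin{cases}\dfrac1{1+\cos(\pi/2k)},&k\text{ odd},\\[3mm]\dfrac1{1+\sec(\pi/2k)},&k\text{ even}.\end{cases}$$
- (c) There are constants $0<c_d<C_d<\infty$ such that, for all $k\ge1$,
$$c_d\,k^{-(d-1)}\le\operatorname{eff}(d,k)\le C_d\,k^{-(d-1)},\qquad N_{\rm par}/N_{\rm loc}\ge c_d.$$

The proof is in Appendix B. We have $\varrho_2=\sqrt2-1$, $\varrho_3\approx0.536$, $\varrho_4\approx0.480$ and $\varrho_k\to1/2$. On the exponential scale, each additional score costs the distance strategy about half of its effective sample when $k\ge2$.

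The reason for the loss is geometric. The evaluation point is an endpoint in the normal direction, but an interior point in the other $d-1$ directions. A distance mixes these directions, so the estimator must extrapolate in all of them. Polynomials of degree $k$ resolve lengths of order $k^{-2}$ at an endpoint and $k^{-1}$ in the interior. The effective window thus has volume of order $k^{-2d}$ for a distance and $k^{-(d+1)}$ for locations. The set where the parabolic variable is below $k^{-2}$ has depth of order $k^{-2}$ and width of order $k^{-1}$, which matches the location window.

## 3 Numerical Results

We now take $d=k=2$, the case that SIKM implement. Here $N[w]=4/(27VB)$. The numbers below are evaluations of explicit integrals, derived in Appendix C.

### 3.1 The Taylor class

**Theorem 3.1.** For $d=k=2$, an optimal kernel for location data is (1.1), with $1.0611<b^*<1.0617$. The information constants are as follows, to the digits shown.

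| Running variable | Kernel | Information | Efficiency |
|---|---|---|---|
| Location | optimal | 0.13412 | 100% |
| Location | product triangular, best bandwidth ratio | 0.10692 | 79.7% |
| Parabolic | $K^*$ | at least 0.0884 | at least 65.9% |
| Euclidean distance | optimal | 0.05067 | 37.8% |
| Euclidean distance | triangular | 0.04041 | 30.1% |

The location rows are attained under any design satisfying Assumption 2.1, and the scalar rows under a locally uniform design. The first and fourth rows also bound all tests that use the respective data.

The support of the optimal kernel has two pieces. One is a circular cap on the boundary, with half-width $1$ and depth about $0.40$. It carries all the positive equivalent weight. The other is a detached disc of radius about $0.36$ centered at $(b^*,0)$. It carries the negative weight that removes the effect of the normal slope. The shallow cap cannot be selected by distance, because a unit far along the boundary and a unit far from the boundary can have the same distance to the origin.

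Correcting the bandwidth of the usual distance estimator gives efficiency 30.1%, and no further change can take it above 37.8%. The product triangular kernel is more than twice as efficient as every distance procedure. Its detectable effect can be reduced by at most 7.3%, since $\delta_n(N)$ is proportional to $N^{-1/3}$.

For estimation, Theorem 2.1(b) shows that a distance estimator needs at least $(4/5)^{3/2}/\operatorname{eff}(2,2)>1.89$ times as many observations to match the worst-case asymptotic MSE of the optimal location estimator.

### 3.2 Bounded Hessians

The Taylor class restricts smoothness only at the evaluation point. Following Imbens and Wager (2019), we may instead bound the Hessian everywhere. Let $\mathcal P_H\subset\mathcal P$ consist of the models in which $m_\pm$ extend to functions on $\mathbb R^2$ with $2M$-Lipschitz gradients.

**Theorem 3.2.** Let $d=k=2$, let Assumption 2.1 hold, and replace $\mathcal P$ by $\mathcal P_H$.

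- (a) For the Euclidean distance, the lower bounds of Theorem 2.1 hold with $N(\psi)$ replaced by $0.09701$.
- (b) Under a locally uniform design, the Euclidean distance estimator with the triangular kernel satisfies Theorem 2.2 with $N[w]$ replaced by $5\pi/162>0.09696$.
- (c) The location estimator with the product triangular kernel and a suitable bandwidth ratio satisfies Theorem 2.2 with $N[w]$ replaced by $5\sqrt{15}/108>0.17930$.

Under a locally uniform design, the correctly tuned triangular estimator thus extracts more than 99.9% of the information available for testing from the distance. Even so, every test based on that distance needs at least 1.84 times as many observations as the test in (c).

## 4 Conclusion

At a locally flat boundary, and over Taylor classes of order $k\ge2$, reducing the scores to a distance loses information that no bandwidth, kernel, fixed norm or nonlinear method recovers. We have computed the loss exactly for testing, described its growth with dimension and smoothness, and given a fully efficient local-polynomial estimator.

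Several limitations remain. First, our bandwidths and critical values use $M$, $\sigma$ and $f(0)$, and we do not analyze data-driven selectors. Second, the distance bounds hold for every design in Assumption 2.1, but we prove attainment, and the results for the parabolic variable, only for locally uniform designs. Third, the MSE bounds leave a factor $4/5$. Finally, for bounded Hessians we have not determined the optimal location estimator or the best norm.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82, 2295–2326.

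Cattaneo, M. D., Titiunik, R. and Yu, R. (2026a). Estimation and inference in boundary discontinuity designs: Distance-based methods. arXiv:2510.26051.

Cattaneo, M. D., Titiunik, R. and Yu, R. (2026b). Estimation and inference in boundary discontinuity designs: Location-based methods. arXiv:2505.05670.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. *Annals of Statistics* 25, 1691–1708.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1416–1437.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Annals of Statistics* 20, 944–970.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997). Local polynomial regression: Optimal kernels and asymptotic minimax efficiency. *Annals of the Institute of Statistical Mathematics* 49, 79–99.

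Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101, 264–278.

Keele, L. J. and Titiunik, R. (2015). Geographic boundaries as regression discontinuities. *Political Analysis* 23, 127–155.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics* 6, 1122–1137.

Sawada, M., Ishihara, T., Kurisu, D. and Matsuda, Y. (2024). Local-polynomial estimation for multivariate regression discontinuity designs. arXiv:2402.08941.

Sidorenko, A. and Riedel, K. S. (1993). Sufficient conditions for a linear estimator to be a local polynomial regression. arXiv:1803.06050.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

## Appendix A. Asymptotic theory

### A.1 Proof of Theorem 2.1

**(Step 1) A least favorable function.** We construct a bounded, compactly supported $g$ on $\mathbb H$ and a polynomial $Q$ of degree less than $k$ such that
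$$Q(0)=1,\qquad|g-Q|\le|z|^k,\qquad\int\bar g^2\,d\nu=N:=N(\psi).\tag{A.1}$$
For location data, take $g=g^*$ and $Q=q^*$.

For a distance, choose $Q$ with $\bar Q=q^*$. Take $T$ so large that $g^*(t)=0$ for $t>T$, and $|Q(z)|\le|z|^k$ whenever $\psi(z)>T$. Set
$$g(z)=\Big\{Q(z)-|z|^k\,\frac{q^*-g^*}{\rho}(\psi(z))\Big\}1\{\psi(z)\le T\}.$$
Since $|q^*-g^*|\le\rho$, we have $|g-Q|\le|z|^k$. Averaging over level sets gives $\bar g=g^*$. Thus (A.1) holds.

**(Step 2) A one-parameter submodel.** Fix $s>0$ and put $h=h_n(s,N)$. Extend $g$ by zero. For $u\in[-1,1]$, take $\mathcal N(0,\sigma^2)$ errors independent of $R$, and
$$m_+(r)=2Mh^k+uMh^kg(r/h),\qquad m_-(r)=-uMh^kg(-r/h).$$
The coefficients of $Mh^kQ(r/h)$ are $O(h)$, and $|Q(z)|\le|z|^k$ for all large $|z|$. These models therefore belong to $\mathcal P$ for large $n$. Their effect is $\theta=2Mh^k(1+u)$.

Put
$$\tilde Y=\frac{Y-2Mh^kD}{\sigma},\qquad\gamma=\frac{Mh^k}{\sigma}\{Dg(R/h)-(1-D)g(-R/h)\}.$$
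Given $R$, the variable $\tilde Y$ is $\mathcal N(u\gamma,1)$. Let $W=(D,\psi(R))$ and $\tilde\gamma=E[\gamma\mid W]$.

On the treated side, $\tilde\gamma$ equals $(Mh^k/\sigma)\,\overline{gf_h}/\overline{f_h}$ evaluated at $\psi(R/h)$, where $f_h(z)=f(hz)$. It vanishes outside a ball of radius $O(h)$. Since $f_h\to f(0)$ uniformly on bounded sets, the ratio converges uniformly to $\bar g$. The control side is the same after reflection. Therefore
$$nE\tilde\gamma^2=(1+o(1))\frac{2nf(0)M^2h^{2k+d}N}{\sigma^2}\to s^2,\qquad nE\gamma^4=O(nh^{4k+d})\to0.$$

**(Step 3) Reduction to one normal observation.** Given $W$, the law of $\tilde Y$ is a mixture of the laws $\mathcal N(u\gamma,1)$. Let $\gamma'$ be a conditionally independent copy of $\gamma$. The $\chi^2$-divergence of this mixture from $\mathcal N(u\tilde\gamma,1)$ is
$$E\big[\exp\{u^2(\gamma-\tilde\gamma)(\gamma'-\tilde\gamma)\}\mid W\big]-1\le\operatorname{Var}(\gamma\mid W)^2\le E[\gamma^4\mid W].$$
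Here we used $e^t\le1+t+t^2$ for $|t|\le1$, which applies for large $n$. The divergence for the whole sample is at most $(1+E\gamma^4)^n-1\to0$. Up to a total variation error that is $o(1)$ uniformly in $u$, we may therefore assume that $\tilde Y_i\mid W_i\sim\mathcal N(u\tilde\gamma_i,1)$.

In this model, the law of $(W_i)$ does not depend on $u$. Given $(W_i)$, a sufficient statistic has law $\mathcal N(us_n,1)$, where $s_n^2=\sum_i\tilde\gamma_i^2$. Step 2 and Chebyshev's inequality give $s_n\to s$ in probability.

Fix $s'>s$. When $s_n\le s'$, the sufficient statistic can be generated from one $\mathcal N(us',1)$ observation by rescaling and adding independent noise. Up to an error $o(1)$ in total variation, the whole sample can thus be simulated from that observation.

**(Step 4) The bounds.** Take $s<s'<\zeta/2$. By the Neyman–Pearson lemma, a test of size $\alpha$ at $u=-1$ has power at most
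$$\Phi\big(2s'-\Phi^{-1}(1-\alpha)\big)+o(1)<\beta$$
at $u=1$. The minimum detectable effect is therefore at least $4Mh_n(s,N)^k$ for large $n$. Letting $s\uparrow\zeta/2$ proves (a).

For (b), we use the following result of Donoho, Liu and MacGibbon (1990). The minimax MSE for a normal mean in $[-a,a]$, from one observation of unit variance, is at least $\frac45a^2/(1+a^2)$. An estimator of $u$ may be truncated to $[-1,1]$, so the total variation error changes its risk by $o(1)$. The maximum MSE for $\theta$ is then at least
$$\Big(\frac45+o(1)\Big)\frac{4M^2h^{2k}}{1+s'^2}.$$
Take $s^2=2k/d$, so that $1/(1+s^2)=\lambda$, and let $s'\downarrow s$. ∎

Steps 2–4 use only (A.1), with $N=\int\bar g^2\,d\nu>0$. We use this again in Appendix C.3.

### A.2 Proof of Theorem 2.2

**(Step 1) Expansion.** Let $nh^{2k+d}$ be constant, and consider any sequence of models in $\mathcal P$. Put
$$e_\pm(z)=\frac{(m_\pm-Q_\pm)(\pm hz)}{Mh^k},$$
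so that $|e_\pm(z)|\le|z|^k$. Within the kernel window, for large $n$,
$$Y_i=q_\pm(Z_i)+Mh^k\bar e_\pm(Z_i)+\eta_i,\qquad E[\eta_i\mid D_i,Z_i]=0,$$
where $\deg q_\pm<k$ and $q_\pm(0)=Q_\pm(0)$. For location data, $\eta_i=\varepsilon_i$.

For a scalar variable, local uniformity makes the conditional expectation equal to the level-set average. The means vary by $O(h)$ over the window, uniformly in $\mathcal P$. Hence $\eta_i$ has conditional variance at most $\sigma^2+O(h^2)$ and a bounded conditional fourth moment.

Let $\xi$ be the vector of monomials of degree less than $k$. Divide the normal equations on each side by $nh^df(0)$. By Chebyshev's inequality, the Gram matrix converges in probability to the positive definite matrix $\int K\xi\xi'\,d\nu$. Likewise, the normalized sum of $K\xi\bar e_\pm$ differs from $\int K\xi\bar e_\pm\,d\nu$ by $o_p(1)$. The normalized noise sum is $O_p((nh^d)^{-1/2})=O_p(h^k)$. Since the fit reproduces $q_\pm$ exactly,
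$$\hat\theta-\theta=Mh^k\int w(\bar e_+-\bar e_-)\,d\nu+\frac1{nh^df(0)}\sum_{i=1}^n(2D_i-1)w(Z_i)\eta_i+o_p(h^k).\tag{A.2}$$

The first term is at most $2Mh^kB$ in absolute value. The second has mean zero and variance at most $(1+o(1))v_n^2$, where $v_n^2=2\sigma^2V/(nh^df(0))$. After division by $v_n$, the fourth moments of its summands add up to $O(1/(nh^d))$. By Lyapunov's theorem, every subsequence has a further subsequence along which this normalized term converges to a centered normal law with variance in $[0,1]$.

**(Step 2) Bandwidths.** Put $N=N[w]$ and $h'=h_n(s,N)$. Choose $h=ah'$ with $a^kB=\lambda$. The bias bound and the standard deviation bound become
$$2\lambda Mh'^k\qquad\text{and}\qquad v_n=2(1-\lambda)Mh'^k/s.$$
For $s^2=2k/d=(1-\lambda)/\lambda$, their squares add up to $\mathcal M_n(N)$. This proves (b).

For $s=\zeta/2$, they equal $\lambda\delta/2$ and $(1-\lambda)\delta/\zeta$, where $\delta=\delta_n(N)$. Given $\epsilon>0$, reject when
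$$\hat\theta>\lambda\delta/2+\Phi^{-1}(1-\alpha)v_n+\epsilon\delta.$$
Step 1 applies to every sequence of models. For large $n$, the size is therefore below $\alpha$, and the power exceeds $\beta$ whenever $\theta\ge(1+2\epsilon)\delta$. Letting $\epsilon\to0$ slowly proves (a). ∎

The proof uses $B$ only as a bound on $|\int w\bar e_\pm\,d\nu|$. Over a subclass of $\mathcal P$, any valid bound may replace it in (2.3).

## Appendix B. Proof of Theorem 2.3

The objective in (2.1) is convex. For location data it is also invariant under orthogonal transformations of $y$. By averaging, we may restrict the location problem to polynomials in $x$ and $|y|^2$.

### B.1 Strict loss

For $k=1$, the only admissible polynomial is $q=1$. Both constants then equal $\int_{\mathbb H}(1-|z|)_+^2\,dz$.

Let $k\ge2$, and let $w^*$ be the optimal equivalent kernel for the Euclidean distance. The function $z\mapsto w^*(|z|)$ satisfies (2.2) for location data, with the same $B$ and $V$. Proposition 2.2 gives $N_{\rm dist}\le N_{\rm loc}$, and equality would force the optimal location function $g^*$ to be radial.

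Suppose that it is. Near the origin, $g^*=q^*-|z|^k$. The polynomial $q^*$ is then radial on a half-ball, and hence is a polynomial in $|z|^2$. The radial profile $G$ of $g^*$ has, where it is nonzero, the sign of the profile of $q^*$. The latter changes sign at points $t_1,\dots,t_j>0$, with $j\le\lfloor(k-1)/2\rfloor\le k-2$.

The first-order conditions for $x,\dots,x^{k-1}$ give
$$\int_0^\infty G(t)\,t^i\,t^{d-1}\,dt=0,\qquad i=1,\dots,k-1.$$
So $G(t)\,t\prod_{i\le j}(t-t_i)$ integrates to zero against $t^{d-1}dt$. This continuous function has constant sign and is not identically zero, a contradiction.

### B.2 Large dimension

**(Step 1) Reduction to two radii.** Let $a_k$ be the smallest $a>0$ for which some univariate polynomial satisfies
$$\deg q<k,\qquad q(0)=1,\qquad|q(t)|\le t^k\quad\text{for all }t\ge a.\tag{B.1}$$
Let $b_k$ be the smallest such $a$ when $q$ must be even. Step 2 shows that both minima exist.

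With $\omega_j$ the area of the unit sphere in $\mathbb R^j$,
$$N_{\rm dist}=\frac{\omega_d}2\min_q\int_0^\infty(|q(t)|-t^k)_+^2\,t^{d-1}\,dt,$$
$$N_{\rm loc}=\omega_{d-1}\min_Q\int_0^\infty\!\!\int_0^\infty\big(|Q(x,t)|-(x^2+t^2)^{k/2}\big)_+^2\,t^{d-2}\,dx\,dt.$$
Here $Q$ is even in $t$, has degree less than $k$, and equals one at the origin. The admissible polynomials do not depend on $d$.

In the second problem, take $Q(x,t)=q(t)$ with $q$ extremal for $b_k$. The squared positive part is bounded and vanishes outside a fixed rectangle $[0,C]\times[0,b_k]$. The minimum is therefore at most $C'b_k^{d-2}$.

Conversely, for $0<b<b_k$, the minimum is at least
$$b^{d-2}\inf_Q\int_b^\infty\!\!\int_0^\infty\big(|Q|-(x^2+t^2)^{k/2}\big)_+^2\,dx\,dt.$$
This infimum does not depend on $d$, and it is attained by coercivity. If it were zero, continuity would give $|Q(0,t)|\le t^k$ for all $t\ge b$, contradicting $b<b_k$. The $d$th root of the second minimum thus tends to $b_k$.

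The same argument shows that the $d$th root of the first minimum tends to $a_k$. Since $\omega_d/\omega_{d-1}$ is of order $d^{-1/2}$, we obtain $\operatorname{eff}(d,k)^{1/d}\to a_k/b_k$.

**(Step 2) The radii.** Put $P(u)=(u/a)^kq(a/u)$. Condition (B.1) says that $P$ has degree $k$, leading coefficient $a^{-k}$, $P(0)=0$, and $|P|\le1$ on $[0,1]$.

We claim that the largest leading coefficient of a polynomial of degree $j$ with the last two properties is
$$\Lambda_j=2^{j-1}(1+c_j)^j,\qquad c_j=\cos(\pi/2j).$$
It is attained by $P_j(u)=T_j((1+c_j)u-c_j)$, where $T_j$ is the Chebyshev polynomial. Indeed, $P_j(0)=0$, and $P_j$ takes the values $\pm1$ alternately at $j$ points of $(0,1]$.

Suppose that an admissible $P$ had a larger leading coefficient. For some $\kappa\in(0,1)$, the polynomial $P_j-\kappa P$ would have degree less than $j$. It would vanish at zero and alternate strictly in sign at those $j$ points. It would thus be a nonzero polynomial with $j$ zeros, which is impossible. Hence $a_k^{-k}=\Lambda_k$.

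If $q$ is even, then $P$ has the parity of $k$. For odd $k$, this gives $|P|\le1$ on $[-1,1]$. The extremal polynomial is then $T_k$, and $b_k^{-k}=2^{k-1}$. For even $k$, $P$ is a polynomial of degree $k/2$ in $u^2$, so
$$b_k^{-k}=\Lambda_{k/2}=2^{k/2-1}(2c_k^2)^{k/2}=2^{k-1}c_k^k.$$
The ratio $a_k/b_k$ is $1/(1+c_k)$ in the first case and $c_k/(1+c_k)$ in the second. This proves (b).

### B.3 High smoothness

Constants here may depend on $d$. We use the endpoint Christoffel function for a Jacobi weight (Szegő, 1975, Sections 3.1 and 4.5). For fixed $\kappa>-1$ and $j\ge1$,
$$\min_{\deg q\le j,\ q(0)=1}\int_0^1q(t)^2t^\kappa\,dt=\frac1{\kappa+1}\binom{j+\kappa+1}{j}^{-2}\asymp j^{-2\kappa-2}.\tag{B.2}$$

**(Step 1) Lower bounds.** If $\rho\le2^{-k}$ on a fixed set $S$, then
$$\|(|q|-\rho)_+\|_{L^2(\nu)}\ge\|q\|_{L^2(S,\nu)}-2^{-k}\nu(S)^{1/2}.$$
We apply this in three cases.

- For the Euclidean distance, take $S=[0,1/2]$ and use (B.2) with $\kappa=d-1$.
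- For the parabolic variable, take $S=[0,1/8]$ and $\kappa=(d-1)/2$. On the corresponding level sets, $|z|^2\le t^2+3t/2<1/4$.
- For location, take $S=[0,a]\times[-a,a]^{d-1}$ with $a=1/(2\sqrt d)$. Apply (B.2) one variable at a time, with $\kappa=0$ for $x$ and $\kappa=-1/2$ for each $y_i^2$.

For large $k$, this gives
$$N_{\rm dist}\ge ck^{-2d},\qquad N_{\rm par}\ge ck^{-(d+1)},\qquad N_{\rm loc}\ge ck^{-(d+1)}.$$

**(Step 2) Upper bounds.** Let $q_{j,\kappa}$ attain (B.2). By Markov's inequality for polynomials, $|q_{j,\kappa}|$ is at least half its maximum over $[0,1]$ on an interval of length $1/(4j^2)$. In view of (B.2), that maximum grows at most polynomially in $j$. Chebyshev's growth bound, $|q(t)|\le(4t)^j\max_{[0,1]}|q|$ for $t\ge1$, then gives
$$|q_{j,\kappa}(t)|\le(C\max\{1,t\})^j,\qquad t\ge0.$$

Consider the trial polynomials
$$q(t)=q_{j,d-1}(t/2),\qquad Q(x,y)=q_{j,0}(x/2)\prod_{i=1}^{d-1}q_{j,-1/2}(y_i^2/4).$$
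Their degrees are less than $2dj$. There is a constant $C'\ge2d$ such that $|q(t)|\le t^{C'j}$ for $t\ge2$, and $|Q(z)|\le|z|^{C'j}$ for $z\in\mathbb H$ with $|z|\ge2$.

For large $k$, choose $j=\lfloor k/C'\rfloor$. Both polynomials are admissible in (2.1), and the integrands vanish beyond radius $2$. By (B.2),
$$N_{\rm dist}\le C\int_0^2q^2t^{d-1}\,dt\le Ck^{-2d},\qquad N_{\rm loc}\le\int_{[0,2]\times[-2,2]^{d-1}}Q^2\,dz\le Ck^{-(d+1)}.$$
Together with Step 1, this proves (c) for large $k$. The finitely many remaining values are covered by adjusting the constants, since every $N(\psi)$ is positive and finite. ∎

## Appendix C. Calculations for two running variables

### C.1 The optimal constants

By symmetry, the polynomials in (2.1) may be written as $1-2bx$ for location and $1-2bt$ for the distance. For the distance, $d\nu=\pi t\,dt$. Let $J_{\rm loc}(b)$ and $J_{\rm dist}(b)$ be the two objectives. Both are convex on $\mathbb R$.

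For $b\ge1$, put $\tau=\sqrt{b^2+1}-b$ and $\ell=\sqrt{b^2-1}$. At $x=\tau u$ we have $1-2bx-x^2=(1-u)(1+\tau^2u)$. The negative part of the thresholded polynomial is $(\ell^2-|z-(b,0)|^2)_+$ for location and $(\ell^2-(t-b)^2)_+$ for the distance. Direct integration gives
$$J_{\rm loc}=\frac{16\tau}{15}I_1+\frac\pi3\ell^6,\qquad J_{\rm loc}'=-4\Big(\frac{4\tau^2}3I_2-\frac\pi2b\ell^4\Big),$$
$$J_{\rm dist}=\pi\Big\{\tau^2\Big(\frac1{12}+\frac{\tau^2}{15}+\frac{\tau^4}{60}\Big)+\frac{16}{15}b\ell^5\Big\},$$
$$J_{\rm dist}'=-4\pi\Big\{\tau^3\Big(\frac1{12}+\frac{\tau^2}{20}\Big)-\frac43\ell^3\Big(b^2+\frac{\ell^2}5\Big)\Big\}.$$
Here, by Taylor's theorem,
$$I_1=\int_0^1\{(1-u)(1+\tau^2u)\}^{5/2}du=\frac27\Big(1+\frac{5\tau^2}9+\frac{5\tau^4}{33}+\frac{5\tau^6}{429}-\epsilon_1\Big),$$
$$I_2=\int_0^1u\{(1-u)(1+\tau^2u)\}^{3/2}du=\frac4{35}\Big(1+\frac{2\tau^2}3+\frac{\tau^4}{11}-\epsilon_2\Big),$$
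with $0\le\epsilon_1\le\tau^8/1287$ and $0\le\epsilon_2\le4\tau^6/429$. Substitution gives the following rounded values.

| Problem | Point | $b$ | $\tau$ | $J'$ | $J$ |
|---|---|---|---|---|---|
| Location | $\ell^2=0.126$ | 1.061131 | 0.396949 | $-0.0005$ | 0.134120 |
| Location | $\ell^2=0.127$ | 1.061603 | 0.396821 | $+0.0013$ | |
| Distance | $\ell=0.166$ | 1.013684 | 0.410238 | $-0.0004$ | 0.050669 |
| Distance | $\ell=0.167$ | 1.013849 | 0.410191 | $+0.0011$ | |

By convexity, each minimizer lies between its two listed values of $b$. The tangent line at the first value shows that the minimum is within $10^{-6}$ of $J$ at that value. This proves (1.1) and gives the first and fourth rows of Theorem 3.1.

### C.2 The remaining rows

**Product triangular kernel.** The equivalent kernel is $w_1(x)(1-|y|)_+$, where $w_1(x)=6(1-x)(1-2x)$ on $[0,1]$. We have
$$\int w_1^2=\frac{24}5,\qquad\int|w_1|=\frac32,\qquad\int|w_1|x^2=\frac3{16}.$$
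After stretching the two axes by $a_1$ and $a_2$,
$$V=\frac{16}{5a_1a_2},\qquad B=\frac{3a_1^2}{16}+\frac{a_2^2}4.$$
The smallest value of $VB$ is $4\sqrt3/5$, at $a_1/a_2=2/\sqrt3$. Hence $N[w]=5/(27\sqrt3)$.

**Triangular kernel in the distance.** The equivalent kernel is $w(t)=(6/\pi)(6-10t)(1-t)$ on $[0,1]$. It has $V=24/\pi$ and $B=7499/15625$, which gives the last row.

**Parabolic variable.** Given $\psi=t$, the coordinate $y$ is uniform on $|y|<\sqrt{3t/2}$. Therefore $d\nu=\sqrt{6t}\,dt$ and $\rho(t)=t/2+8t^2/15$.

Write $q=1-bt$. At $b=2$, the positive and negative parts of the thresholded polynomial are
$$g_+(t)=\Big(1-\frac{5t}2-\frac{8t^2}{15}\Big)_+,\qquad g_-(t)=\frac8{15}\Big(\frac{105}{1024}-\Big(t-\frac{45}{32}\Big)^2\Big)_+.$$
Since $g_+\le(1-5t/2)_+$, we have $\int tg_+\,d\nu<0.03$. Since $g_-$ is supported in $\{t>1\}$, we have $\int tg_-\,d\nu\ge\sqrt6\int g_-\,dt>0.05$. The convex objective thus has a positive derivative at $b=2$, and its minimizers are smaller than $2$.

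The positive part decreases as $b$ increases. Consequently,
$$N_{\rm par}\ge\int g_+^2\,d\nu=\frac{16\sqrt6}{105}\,t_1^{3/2}\Big(1+\frac{2\kappa}3+\frac{5\kappa^2}{33}\Big)>0.0884,$$
where $t_1=0.370686\ldots$ is the right endpoint of the support of $g_+$ and $\kappa=8t_1^2/15$. This completes the proof of Theorem 3.1. ∎

### C.3 Proof of Theorem 3.2

**(a)** Put $b=23/20$ and
$$\phi_0(t)=2(1-t)_+^2-(b-t)_+^2,\qquad\phi(t)=\frac{\phi_0(t\sqrt{2-b^2})}{2-b^2}.$$
On $[0,\infty)$, the function $\phi$ is continuously differentiable and compactly supported, with $\phi(0)=1$ and $|\phi''|\le2$ almost everywhere. Also,
$$\pi\int_0^\infty\phi(t)^2t\,dt=\frac\pi{30}\cdot\frac{b^6-10b^2+8b+2}{(2-b^2)^3}<0.09701.$$

Let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define on $\mathbb R^2$
$$g(z)=\chi(|z|/T)\Big\{\phi(|z|)-\phi'(0)|z|+\frac\pi2\phi'(0)x\Big\}.$$
The function in braces is continuously differentiable, including at the origin. At radius $t$, its Hessian has eigenvalues $\phi''(t)$ and $(\phi'(t)-\phi'(0))/t$, both in $[-2,2]$. Beyond the support of $\phi$, it is smooth and homogeneous of degree one. The Hessian of $g$ is therefore $O(1/T)$ on $|z|\ge T$, and $g$ has a $2$-Lipschitz gradient for large $T$.

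The average of $x$ over the half-circle of radius $t$ is $2t/\pi$, so $\bar g=\phi$. The submodels of Appendix A.1 built from this $g$ lie in $\mathcal P_H$, and Steps 2–4 there prove (a).

**(b)** Over $\mathcal P_H$, the half-circle averages $\bar e_\pm$ vanish to first order at zero and have second derivatives bounded by $2$. For the triangular distance kernel,
$$\int_u^1(t-u)w(t)\,\pi t\,dt=-u(1-u)^3(1+3u).$$
The absolute value of the right side integrates to $1/10$. Taylor's formula with integral remainder gives $|\int w\bar e_\pm\,d\nu|\le1/5$. Appendix A.2 applies with $B=1/5$ and $V=24/\pi$, and $4/(27VB)=5\pi/162$.

**(c)** Similarly, $\int_u^1(x-u)w_1(x)\,dx=-u(1-u)^3$, whose absolute value integrates to $1/20$. Hence
$$\Big|\int w_1(x)e_\pm(a_1x,a_2y)\,dx\Big|\le|e_\pm(0,a_2y)|+\frac{a_1^2}{10}\le a_2^2y^2+\frac{a_1^2}{10}.$$
Integrating against $(1-|y|)_+$ shows that Appendix A.2 applies with $B=a_1^2/10+a_2^2/6$ and $V=16/(5a_1a_2)$. At $a_1/a_2=\sqrt{5/3}$, we obtain $4/(27VB)=5\sqrt{15}/108$. ∎
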